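# The price of debiasing Sinkhorn barycenters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barycenters for the Sinkhorn divergence are used to avoid the blur caused by entropic regularization in optimal transport. Their main justification is a Gaussian computation, in which the distance to the Wasserstein barycenter drops from order $\varepsilon$ to order $\varepsilon^2$. We show that this computation is not representative, in any dimension. For almost all weights, the debiased barycenter of compactly supported measures is singular for every $\varepsilon>0$, unless the inputs are translates of one measure. On the line, bounded densities yield at most $O(1/\varepsilon)$ atoms. For regular inputs on the torus, we prove that the exact rate of convergence in Wasserstein distance is $\sqrt{\varepsilon/\log(1/\varepsilon)}$ in every sufficiently high finite smoothness class. The blurred barycenter converges faster, at rate $\varepsilon$. Debiasing does succeed in a weaker sense: the error against smooth test functions is $O(\varepsilon^2)$, and one linear filter recovers smooth densities at nearly this rate.

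## 1. Introduction

Averaging probability distributions is one of the main uses of optimal transport (OT) in machine learning. Given $K\ge2$ probability measures $\alpha_1,\dots,\alpha_K$ on a space $\mathcal X$, positive weights $w_k$ that sum to 1 and a divergence $F$, their barycenter is
$$\operatorname*{argmin}_{\nu\in\mathcal P(\mathcal X)}\ \sum_{k=1}^K w_kF(\alpha_k,\nu).$$
The choice $F=W_2^2$ gives the Wasserstein barycenter $\rho$ of Agueh and Carlier (2011). In practice one uses the entropic cost
$$\mathrm{OT}_\varepsilon^{m_1,m_2}(\alpha,\nu)=\min_{\pi\in\Pi(\alpha,\nu)}\int\tfrac12|x-y|^2\,d\pi+\varepsilon\int\log\frac{d\pi}{d(m_1\otimes m_2)}\,d\pi .$$
With Lebesgue reference measures, it leads to the blurred barycenter $\mu^{\mathcal L}_\varepsilon$ computed by Benamou et al. (2015). Write $\mathrm{OT}^\otimes_\varepsilon$ for the cost with reference $\alpha\otimes\nu$. Janati, Cuturi and Gramfort (2020) recommended the Sinkhorn divergence
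$$S_\varepsilon(\alpha,\nu)=\mathrm{OT}^\otimes_\varepsilon(\alpha,\nu)-\tfrac12\mathrm{OT}^\otimes_\varepsilon(\alpha,\alpha)-\tfrac12\mathrm{OT}^\otimes_\varepsilon(\nu,\nu),$$
whose barycenter we denote by $\mu_\varepsilon$. For univariate Gaussians they proved that $\mu_\varepsilon$ and $\mu_\varepsilon^{\mathcal L}$ are Gaussian. Their formulas give variance errors $O(\varepsilon^2)$ and $\Theta(\varepsilon)$ respectively (our $\varepsilon$ is their $\varepsilon'^2$).

The Gaussian theory was extended to higher dimensions by Janati, Muzellec, Peyré and Cuturi (2020) and by Mallasto et al. (2022). For other inputs, the literature has mostly addressed computation (Luise et al., 2019; Shen et al., 2020) and sampling (Portales et al., 2025). The closest approximation result is due to Chizat (2023, Theorem 3.2). He bounds the suboptimality of $\mu_\varepsilon$ for the unregularized problem by $\varepsilon^2$ times a sum of Fisher informations, one of which is that of $\mu_\varepsilon$ itself. He also points out that little is known about the regularity of $\mu_\varepsilon$. Whether debiasing works beyond Gaussians has thus remained unsettled.

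**Our main contributions.** (1) *Structure:* $\mu_\varepsilon$ is typically singular, however smooth the inputs are. In particular, the Fisher information in Chizat's bound is typically infinite. (2) *Exact rate:* for regular inputs of class $C^s$, the sharp Wasserstein rate is $\sqrt{\varepsilon/\log(1/\varepsilon)}$, which is slower than without debiasing. (3) *Weak debiasing:* against smooth test functions, the Gaussian rate $\varepsilon^2$ holds for all regular inputs.

The first two results have the same cause. For $\mu_\varepsilon$ to have a density, a geometric mean of Gaussian convolutions must again be a Gaussian convolution. This holds for Gaussians. In general the geometric mean has complex branch points, whereas a Gaussian convolution is an entire function.

Deducing discreteness from an analytic optimality condition is classical for channel capacity (Smith, 1971) and for mixture likelihoods (Lindsay, 1983; Polyanskiy and Wu, 2020). Comparing zeros of Laplace transforms comes from the arithmetic of probability laws (Linnik and Ostrovskii, 1977). Our main tool is an asymptotic form of this comparison, which applies to unknown potentials as $\varepsilon\to0$. The upper bounds use the Gaussian approximation of entropic plans of Pal (2019) and a duality argument in the spirit of Pooladian and Niles-Weed (2021). Related expansions for fixed smooth marginals appear in Conforti and Tamanini (2021), Mordant (2024) and Yao et al. (2026). They cannot be applied to the singular measure $\mu_\varepsilon$.

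Section 2 states the theorems. Section 3 derives singularity from the optimality conditions. Section 4 proves the upper bounds and Section 5 the lower bounds. Two proofs are deferred to the appendix.

## 2. Debiasing and singularity

**Notation.** The space $\mathcal X$ is either a convex body of $\mathbb R^d$ (compact, with nonempty interior) or the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. Let $\gamma_\varepsilon$ be the density of $\mathcal N(0,\varepsilon I)$, and set
$$\mathcal Ka=\gamma_\varepsilon*a,\qquad \|a\|_{\mathcal K}^2=\langle \mathcal Ka,a\rangle .$$
Functions and measures on $\mathbb T^d$ are identified with periodic ones on $\mathbb R^d$, and pairings are taken over one period. The Gibbs kernel on $\mathbb T^d$ is the periodized Gaussian, so the cost is $-\varepsilon\log\sum_{m\in\mathbb Z^d}\gamma_\varepsilon(x-y+m)$ up to a constant. For nonnegative measures, $\mathrm{KL}(a|b)=\int\log\frac{da}{db}\,da-a(\mathcal X)+b(\mathcal X)$. The constants $c,C>0$ may depend on the inputs and the weights, but not on $\varepsilon$.

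**Weights.** Some statements assume that there is a constant $C$ such that
$$\Big|\sum_k N_kw_k\Big|\ge e^{-C\max_k|N_k|}\qquad\text{for all }N\in\mathbb Z^K\setminus\{0\}.\tag{D}$$
By the Borel–Cantelli lemma, (D) holds for almost every $w$ in the simplex.

**Compactly supported inputs.** If the inputs are translates of one measure, then $\mu_\varepsilon$ is exactly the average translate. Indeed, $S_\varepsilon$ is the sum of the divergence between the centered measures and half the squared distance between the means. Other inputs behave very differently. Call a measure *thin* if its support lies in the zero set of a nonzero real-analytic function on $\mathbb R^d$. A thin measure on $\mathcal X$ is singular, and it is finitely supported if $d=1$.

**Theorem 1 (Singularity of $\mu_\varepsilon$).** *Let $\mathcal X\subset\mathbb R^d$ be a convex body.*

*(i) If the weights are linearly independent over $\mathbb Q$ and the inputs are not all translates of one measure, then $\mu_\varepsilon$ is thin for every $\varepsilon>0$.*

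*(ii) If moreover (D) holds and the inputs have bounded densities, then $W_1(\mu_\varepsilon,\rho)\ge c\varepsilon$ for all small $\varepsilon$. When $d=1$, $\mu_\varepsilon$ has at most $C/\varepsilon$ atoms.*

*(iii) Let the weights and $\varepsilon$ be arbitrary, and suppose $\alpha_1$ is not a Dirac mass. There are smooth densities $r_k$ with respect to $\alpha_k$, arbitrarily close to 1 in $C^\infty$, such that the barycenter of $(r_k\alpha_k)_k$ is thin. It remains thin under small weak perturbations of these inputs.*

*Proof.* See Section 3 for (i) and (iii), and Section 5 for (ii).

**Regular inputs.** For upper bounds we work without a boundary and assume that the unregularized problem has a smooth solution.

**Assumption 1 (Regular family of class $C^s$).** *We have $\mathcal X=\mathbb T^d$ and $s\in\{6,7,\dots,\infty\}$. There are a positive density $\rho\in C^s$ and periodic functions $\psi_k\in C^{s+2}$ such that*
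$$\sum_kw_k\psi_k=0,\qquad I+\nabla^2\psi_k\succ0,\qquad \alpha_k=(T_k)_\#\rho\ \text{ for }\ T_k=\mathrm{id}+\nabla\psi_k .$$

The density $\rho$ is then the unique Wasserstein barycenter, by (6) below.

**Theorem 2 (Debiasing of $S_\varepsilon$ beyond Gaussians).** *Under Assumption 1, for all small $\varepsilon$:*

*(i) $|\langle f,\mu_\varepsilon-\rho\rangle|\le C\varepsilon^2\|f\|_{C^4}$ for all $f\in C^4(\mathbb T^d)$;*

*(ii) $W_2(\mu_\varepsilon,\rho)\le C\sqrt{\varepsilon/\log(1/\varepsilon)}$;*

*(iii) the blurred barycenter satisfies $W_1(\mu^{\mathcal L}_\varepsilon,\rho)\le C\varepsilon$.*

*Proof.* See Section 4.

**Corollary 1 (Filtering).** *Let $s<\infty$ and let $\chi$ be a Schwartz function whose Fourier transform equals 1 near the origin. Set $\chi_\delta=\delta^{-d}\chi(\cdot/\delta)$ with $\delta=\varepsilon^{2/(s+d+4)}$. Then $\|\chi_\delta*\mu_\varepsilon-\rho\|_\infty\le C\varepsilon^{2s/(s+d+4)}$.*

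*Proof.* By (i), $|\chi_\delta*(\mu_\varepsilon-\rho)|\le C\varepsilon^2\delta^{-d-4}$. By Taylor's formula, $|\chi_\delta*\rho-\rho|\le C\delta^s$. ∎

**The exact rate.** The bound in Theorem 2(ii) cannot be improved, even in $W_1$. To state this, let $\omega(\lambda)$ be either $(s+1)\log\lambda$, with $s<\infty$, or $\lambda^\theta$, with $0<\theta<1$. For $\xi_0\in2\pi\mathbb Z^d\setminus\{0\}$, set
$$\xi_j=2^j\xi_0,\qquad \Gamma(y)=\sum_{j\ge1}e^{-\omega(|\xi_j|)}\cos(\xi_j\cdot y).$$
The function $\Gamma$ is $C^s$ in the first case and $C^\infty$ in the second. The *$\eta$-perturbation* of a regular family replaces $\alpha_1$ by $\alpha_1+\eta\Gamma$, keeps the maps $T_k$, and redefines $\rho$ and the other inputs by push-forward. For small $|\eta|$ it is regular of the same class.

**Theorem 3 (Sharpness).** *Let $d\ge1$.*

*(i) For all weights and every finite $s\ge6$, there are regular families of class $C^s$, arbitrarily close to the uniform densities in $C^s$, such that*
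$$\limsup_{\varepsilon\to0}\frac{W_1(\mu_\varepsilon,\rho)}{\sqrt{\varepsilon/\log(1/\varepsilon)}}>0 .$$

*(ii) Assume (D), and take any regular family whose inputs are not all equal. After relabeling the inputs, there is $\xi_0$ such that, for almost every small $\eta$, the $\eta$-perturbation satisfies for all small $\varepsilon$*
$$W_1(\mu_\varepsilon,\rho)\ge\begin{cases}c\sqrt{\varepsilon/\log(1/\varepsilon)}&\text{if }\omega(\lambda)=(s+1)\log\lambda,\\ c\,\varepsilon^{1/(2-\theta)}&\text{if }\omega(\lambda)=\lambda^\theta .\end{cases}$$

*Proof.* See Appendix B for (i) and Section 5 for (ii).

Thus, under (D), no rate $\varepsilon^{p}$ with $p>1/2$ holds for all $C^\infty$ regular families. By (6), in the first case of (ii) the suboptimality of $\mu_\varepsilon$ for the unregularized problem has exact order $\varepsilon/\log(1/\varepsilon)$.

## 3. $\mu_\varepsilon$ is singular unless the inputs are translates

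**Scalings.** Up to an additive constant, $\mathrm{OT}_\varepsilon^\otimes=\varepsilon E$, where
$$E(\alpha,\nu)=\min_{\pi\in\Pi(\nu,\alpha)}\int\log\frac{\pi(dx,dy)}{\gamma_\varepsilon(x-y)\,\nu(dx)\,\alpha(dy)}\,d\pi .$$
On the torus we lift plans, so that $y\in\mathbb R^d$ and the second marginal is read modulo $\mathbb Z^d$. By the chain rule for entropy, this does not change the minimum. The barycenter $\mu_\varepsilon$ minimizes
$$J(\nu)=\sum_kw_kE(\alpha_k,\nu)-\tfrac12E(\nu,\nu).$$

We use the following facts from Feydy et al. (2019). The function $E$ is weakly continuous and convex in each argument, and $\nu\mapsto-E(\nu,\nu)$ is strictly convex. There are nonnegative measures $a_0,\dots,a_K$, the *scalings*, with
$$a_0\,\mathcal Ka_0=\nu,\qquad a_k\,\mathcal K(\nu/\mathcal Ka_k)=\alpha_k\quad(k\ge1).$$
The optimal plans from $\nu$ to $\nu$ (for $k=0$) and from $\nu$ to $\alpha_k$ have conditional laws
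$$\pi_k(dy|x)=\gamma_\varepsilon(x-y)\,a_k(dy)/\mathcal Ka_k(x).\tag{1}$$
The first variation of $J$ at $\nu$ is
$$U=\log\mathcal Ka_0-\sum_{k\ge1}w_k\log\mathcal Ka_k .$$
Modulo constants, $U$ depends continuously on $(\nu,\alpha_1,\dots,\alpha_K)$ in the uniform norm.

It follows that $\mu_\varepsilon$ is unique and depends continuously on the inputs, and that
$$\nu=\mu_\varepsilon\iff U=\min_{\mathcal X}U\ \text{ on }\operatorname{supp}\nu.\tag{2}$$

The next proposition lets us choose the scalings first and the inputs afterwards. Its quadratic term is the one used by Feydy et al. (2019) and by Janati, Cuturi and Gramfort (2020, Section 4).

**Proposition 1.** *Let $a_1,\dots,a_K$ be nonzero finite nonnegative measures on $\mathcal X$, and let $M=\prod_k(\mathcal Ka_k)^{w_k}$. Let $u$ minimize $\frac12\|u\|_{\mathcal K}^2-\langle M,u\rangle$ over nonnegative measures on $\mathcal X$. Then $\mu=Mu/\|u\|_{\mathcal K}^2$ is the debiased barycenter of the probability measures $\alpha_k=a_k\mathcal K(\mu/\mathcal Ka_k)$. Every family of inputs arises in this way from its optimal scalings.*

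*Proof.* The objective is weakly continuous, coercive and strictly convex. Its unique minimizer is characterized by $\mathcal Ku\ge M$, with equality on $\operatorname{supp}u$. Hence $\mu$ is a probability measure with $a_0=u/\|u\|_{\mathcal K}$, and (2) holds. Conversely, by (2), $u=e^{-\min U}a_0$ satisfies this characterization. ∎

**Proof of Theorem 1(i).** Take $\nu=\mu_\varepsilon$. For $0\le k\le K$, let $P_k$ be the probability measure proportional to $e^{-|y|^2/2\varepsilon}a_k$, and set
$$L_k(z)=\int e^{z\cdot y/\varepsilon}P_k(dy),\qquad z\in\mathbb C^d.\tag{3}$$
These are entire functions of exponential type. Up to a constant, $U=\log L_0-\sum_{k\ge1}w_k\log L_k$. If $U$ is not constant, then $\mu_\varepsilon$ is thin by (2).

Suppose that $U$ is constant, and restrict the $L_k$ to a line $\mathbb Ce$ with $e\in\mathbb R^d$. Then $L_0'/L_0=\sum_{k\ge1}w_kL_k'/L_k$ as meromorphic functions. Taking residues, the orders of vanishing $N_k$ at any point satisfy
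$$N_0=\sum_{k\ge1}w_kN_k .\tag{4}$$
Equivalently, $\sum_kw_k(N_k-N_0)=0$, so all the $N_k$ are equal. By Hadamard's factorization theorem, $L_k/L_1$ is the exponential of an affine function on the line.

Comparing values and derivatives at 0 gives $L_k(x)=e^{x\cdot t_k/\varepsilon}L_1(x)$ for all $x\in\mathbb R^d$, where $t_k$ is the difference of the means of $P_k$ and $P_1$. So $P_k$ is the translate of $P_1$ by $t_k$. Since $\pi_k(dy|x)\propto e^{x\cdot y/\varepsilon}P_k(dy)$, the same holds for the conditional laws. Integrating against $\mu_\varepsilon$ shows that $\alpha_k$ is a translate of $\alpha_1$. ∎

**Proof of Theorem 1(iii).** Choose $e$ such that $e\cdot y$ is not $\alpha_1$-a.e. constant. For small $t$, replace $a_1$ by $(1+t\,e\cdot y)a_1$ and apply Proposition 1. As $t\to0$, $M$ converges uniformly and $u$ converges weakly. The new inputs are therefore $r_k\alpha_k$ with $r_k\to1$ in $C^\infty$.

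On $\mathbb Ce$, the function $L_1$ becomes a multiple of $L_1(1+tR)$, where $R=\varepsilon L_1'/L_1$ is meromorphic and nonconstant. By Picard's theorem, for all but countably many $t$, $R$ takes the value $-1/t$ at a point where $R'\neq0$ and $L_1\cdots L_K\ne0$. There (4) would read $N_0=w_1$, which is impossible. Hence the new $U$ is not constant, and this is an open condition on the inputs. ∎

**Remark 1.** Part (i) needs a condition on the weights. For $w=(\frac12,\frac12)$, take $P_1=p*p$ and $P_2=q*q$, where $p,q$ are smooth densities supported in $\frac12\mathcal X$. Then $P_0=p*q$, and the barycenter is smooth at that value of $\varepsilon$.

## 4. $S_\varepsilon$ cancels the first-order bias

This section proves Theorem 2. We build approximate scalings from $\rho$ and compare $J(\mu_\varepsilon)$ with $J(\rho)$. No regularity of $\mu_\varepsilon$ is needed.

**Approximate scalings.** We drop the index $k$ when possible. Let $\Phi=\frac12|x|^2+\psi$, and write its Legendre transform as $\Phi^*=\frac12|y|^2-\varphi$. Then $\varphi$ is periodic and
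$$D(x,y):=\Phi(x)+\Phi^*(y)-x\cdot y=\psi(x)-\varphi(y)+\tfrac12|x-y|^2\asymp|y-Tx|^2.\tag{5}$$
Since $\sum_kw_k\psi_k=0$ and each $T_k$ is bi-Lipschitz,
$$\tfrac12\sum_kw_k\big[W_2^2(\nu,\alpha_k)-W_2^2(\rho,\alpha_k)\big]=\sum_kw_k\min_{\pi\in\Pi(\nu,\alpha_k)}\int D_k\,d\pi\asymp W_2^2(\nu,\rho).\tag{6}$$
Define
$$I[u](x)=(2\pi\varepsilon)^{-d/2}\int_{\mathbb R^d}e^{-D(x,y)/\varepsilon}u(y)\,dy,$$
and define $I^*[u](y)$ in the same way by integrating over $x$. Let $\tilde a=e^{\varphi/\varepsilon}\sqrt\alpha$, and let $Q(dy|x)$ be the kernel (1) built from $\tilde a$. Then
$$\mathcal K\tilde a=e^{\psi/\varepsilon}I[\sqrt\alpha],\qquad Qg=\frac{I[g\sqrt\alpha]}{I[\sqrt\alpha]},\qquad \rho Q=\sqrt\alpha\;I^*\Big[\frac{\rho}{I[\sqrt\alpha]}\Big].$$
For the symmetric term, we use $b=\rho^{3/4}(\mathcal K\sqrt\rho)^{-1/2}$.

**Lemma 1.**

*(a) $I[\sqrt\alpha]=\sqrt\rho+O(\varepsilon)$ in $C^4$, and $Q(dy|x)\le C\varepsilon^{-d/2}e^{-c|y-Tx|^2/\varepsilon}dy$.*

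*(b) $\|Qg-g\circ T\|_{C^{m-2}}\le C\varepsilon\|g\|_{C^m}$ for $m=2,4$.*

*(c) $\rho Q=\alpha+O(\varepsilon^2)$ in $C^2$.*

*(d) Both $b$ and $\mathcal Kb$ equal $\sqrt\rho+O(\varepsilon)$ in $C^4$, and $b\,\mathcal Kb=\rho+O(\varepsilon^2)$ uniformly.*

*Proof.* Call a family $u_\varepsilon$ *$m$-smooth* if $(x,t)\mapsto u_{t^2}(x)$ extends to a $C^m$ function on $\mathbb T^d\times[-1,1]$. This function is even in $t$. Hence $u_\varepsilon=u_0+O(\varepsilon)$ in $C^{m-2}$, and $u_\varepsilon=u_0+\varepsilon u'+O(\varepsilon^2)$ in $C^{m-4}$ for some $u'$. For $\varepsilon=t^2$, the substitution $y=Tx+tz$ gives
$$I[u](x)=(2\pi)^{-d/2}\int\exp\Big(-\int_0^1(1-r)\,z\cdot\nabla^2\Phi^*(Tx+rtz)z\,dr\Big)u(Tx+tz)\,dz .$$
Differentiation under the integral shows that $I$ preserves $m$-smoothness for $m\le s$, with a bound linear in the $C^m$ norm. The same holds for $I^*$ and $\mathcal K$. At $t=0$, $I[u]=(u\circ T)\sqrt{\det\nabla T}$, so $I[\sqrt\alpha]=\sqrt\rho$. Similarly $I^*[\sqrt\rho]=\sqrt\alpha$ at $t=0$.

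This proves (a) and (b). It also proves (d), because the coefficients of $\varepsilon$ in $b$ and $\mathcal Kb$ are $-\frac14\Delta\sqrt\rho$ and $\frac14\Delta\sqrt\rho$.

For (c), $\rho Q$ is 6-smooth and equals $\alpha$ at $t=0$. It remains to show that its coefficient of $\varepsilon$ vanishes. Let $H=(\nabla^2\Phi^*)^{-1}$, and evaluate all coefficients at $Tx$. To first order in $t$, the density of $z$ under $Q(\cdot|x)$ is that of $\mathcal N(0,H)$ multiplied by
$$1+t\big[\tfrac12z\cdot\nabla\log\alpha-\tfrac16\nabla^3\Phi^*(z,z,z)\big].$$
Gaussian moments and the identity $\sum_l\partial_lH_{il}=-\sum_{j,l,m}H_{ij}\Phi^*_{jlm}H_{lm}$ give, for smooth $g$,
$$Qg=\Big[g+\frac{\varepsilon}{2\alpha}\operatorname{div}(\alpha H\nabla g)\Big]\circ T+o(\varepsilon).$$
The term of order $\varepsilon$ integrates to zero against $\rho$. ∎

**Decomposition of the objective.** Let $a_0$ be the symmetric scaling of $\nu$, and define the nonnegative quantities
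$$\Delta_k(\nu)=\min_{\pi\in\Pi(\nu,\alpha_k)}\mathrm{KL}(\pi|\nu\otimes Q_k),\qquad \Delta_0(\nu)=\mathrm{KL}(\nu|a_0\mathcal Kb)+\tfrac12\|a_0-b\|_{\mathcal K}^2 .$$
By the definition of $Q_k$,
$$E(\alpha_k,\nu)=\Delta_k(\nu)-\langle\log\mathcal K\tilde a_k,\nu\rangle+\text{const},$$
and the two minimization problems have the same optimal plan. Since $\|a_0\|_{\mathcal K}=1$, we also have
$$-\tfrac12E(\nu,\nu)=\langle\log\mathcal Ka_0,\nu\rangle=\Delta_0(\nu)+\langle\log\mathcal Kb,\nu\rangle+\tfrac12-\tfrac12\|b\|_{\mathcal K}^2.\tag{7}$$
Set $\mathcal D=\Delta_0+\sum_{k\ge1}w_k\Delta_k$. The terms $\psi_k/\varepsilon$ cancel in the weighted sum, so
$$J(\nu)=\mathcal D(\nu)-\langle V,\nu\rangle+\text{const},\qquad V=\sum_kw_k\log I_k[\sqrt{\alpha_k}]-\log\mathcal Kb.\tag{8}$$
By Lemma 1, $\|V\|_{C^4}\le C\varepsilon$.

**Lemma 2.** $\mathcal D(\rho)\le C\varepsilon^3$.

*Proof.* Evaluating the dual problem at the scaling $b$ gives $E(\rho,\rho)\ge2\langle\log(b/\rho),\rho\rangle-\|b\|_{\mathcal K}^2+1$. With (7) and Lemma 1(d), this yields $\Delta_0(\rho)\le\mathrm{KL}(\rho|b\,\mathcal Kb)\le C\varepsilon^4$.

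For $k\ge1$, we correct the marginal $\rho Q$ by Moser's flow. Solve $\Delta v=\rho Q-\alpha$ on $\mathbb T^d$, and let $S$ be the time-one flow of $\nabla v/((1-t)\rho Q+t\alpha)$. Then $S_\#(\rho Q)=\alpha$. By Lemma 1(c) and Schauder estimates, $\|S-\mathrm{id}\|_{C^1}\le C\varepsilon^2$. The plan $\rho(dx)\,S_\#Q(dy|x)$ is admissible for $\Delta_k(\rho)$.

Let $q$ be the density of $Q(\cdot|x)$, and set $Y=\log q-\log(q\circ S\,\det\nabla S)$. Then $\mathbb E_qe^{-Y}=1$. Since $|\nabla_yD|\le C|y-Tx|$, we have $|Y|\le C(\varepsilon|y-Tx|+\varepsilon^2)$. Lemma 1(a) gives
$$\mathrm{KL}(S_\#q|q)=\mathbb E_q[Y+e^{-Y}-1]\le\mathbb E_q[Y^2e^{|Y|}]\le C\varepsilon^3.\qquad∎$$

**Proof of Theorem 2(i).** By Lemma 1(a), a Lipschitz function $g$ is sub-Gaussian under $Q_1(\cdot|x)$, with variance proxy $C\varepsilon\operatorname{Lip}(g)^2$. Apply the Donsker–Varadhan inequality to multiples of $g(y)-Q_1g(x)$. This gives
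$$|\langle g,\alpha_1\rangle-\langle Q_1g,\nu\rangle|\le C\operatorname{Lip}(g)\sqrt{\varepsilon\Delta_1(\nu)} .$$
Use this for both $\nu$ and $\rho$, with $g=f\circ T_1^{-1}$. By Lemma 2,
$$|\langle f,\nu-\rho\rangle|\le|\langle f-Q_1g,\nu-\rho\rangle|+C\operatorname{Lip}(f)\big(\sqrt{\varepsilon\Delta_1(\nu)}+\varepsilon^2\big).\tag{9}$$
Let $N_m$ be the norm of $\mu_\varepsilon-\rho$ in the dual of $C^m$, so that $N_0\le2$. By (9) and Lemma 1(b),
$$N_m\le C\big(\varepsilon N_{m-2}+\sqrt{\varepsilon\mathcal D(\mu_\varepsilon)}+\varepsilon^2\big),\qquad m=2,4 .$$
Hence $N_4\le C(\varepsilon^2+\sqrt{\varepsilon\mathcal D(\mu_\varepsilon)})$. On the other hand, $J(\mu_\varepsilon)\le J(\rho)$, (8) and Lemma 2 give $\mathcal D(\mu_\varepsilon)\le C\varepsilon^3+C\varepsilon N_4$. Together these imply
$$\mathcal D(\mu_\varepsilon)\le C\varepsilon^3,\qquad N_4\le C\varepsilon^2.\qquad∎\tag{10}$$

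**Proof of Theorem 2(ii).** Let $a_0$ be the symmetric scaling of $\mu_\varepsilon$, and let $\sigma=a_0\mathcal Kb$. Since KL dominates the squared Hellinger distance, (10) gives $\|\mu_\varepsilon-\sigma\|_{TV}\le C\varepsilon^{3/2}$. The normalized measure $\bar\sigma$ therefore satisfies $W_2(\mu_\varepsilon,\bar\sigma)\le C\varepsilon^{3/4}$. From (10) we also get
$$\sum_{\xi\in2\pi\mathbb Z^d}e^{-\varepsilon|\xi|^2/2}\,|\hat a_0(\xi)-\hat b(\xi)|^2\le C\varepsilon^3 .$$
Let $\Lambda=\sqrt{\log(1/\varepsilon)/\varepsilon}$. The part of $a_0-b$ with frequencies $|\xi|\le\Lambda$ then has $L^2$ norm $O(\varepsilon^{5/4})$.

Take a Schwartz probability density $\kappa_1$ with spectrum in the unit ball. Set $\kappa=\Lambda^d\kappa_1(\Lambda\,\cdot)$ and $\tilde\kappa=(1+\Lambda^2|x|^2)\kappa$. Both have uniformly bounded Fourier transforms supported in $|\xi|\le\Lambda$. So
$$\|\kappa*(a_0-b)\|_2\le C\varepsilon^{5/4},\qquad \|\tilde\kappa*a_0\|_2\le C .$$
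Since $a_0\ge0$, and $b$ and $\mathcal Kb$ are uniformly Lipschitz,
$$|\kappa*\sigma-(\mathcal Kb)(\kappa*a_0)|\le C\Lambda^{-1}\tilde\kappa*a_0,\qquad|\kappa*b-b|\le C\Lambda^{-1}.$$
With Lemma 1(d), it follows that $\|\kappa*\bar\sigma-\rho\|_2\le C/\Lambda$. As $\rho$ is bounded below, the inequality $W_2(\nu,\rho)\le2\|\nu-\rho\|_{\dot H^{-1}(\rho)}$ of Peyre (2018) gives $W_2(\kappa*\bar\sigma,\rho)\le C/\Lambda$. Finally, $W_2(\bar\sigma,\kappa*\bar\sigma)\le C/\Lambda$ by the second moment of $\kappa$. ∎

**Proof of Theorem 2(iii).** The measure $\nu=\mu_\varepsilon^{\mathcal L}$ minimizes
$$\sum_kw_kE(\alpha_k,\nu)+\int\nu\log\nu=\mathcal D'(\nu)-\langle V',\nu\rangle+\text{const}.$$
Here $\mathcal D'=\mathrm{KL}(\cdot|\rho)+\sum_{k\ge1}w_k\Delta_k$, and $V'=\sum_kw_k\log I_k[\sqrt{\alpha_k}]-\log\rho$ is uniformly Lipschitz. Comparison with $\rho$ gives $\mathcal D'(\nu)\le C\varepsilon^3+CW_1(\nu,\rho)$.

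If $f$ is 1-Lipschitz, then $|f-Q_1g|\le C\sqrt\varepsilon$ in (9). Pinsker's inequality then gives $W_1(\nu,\rho)\le C\sqrt{\varepsilon\mathcal D'(\nu)}+C\varepsilon^2$. The two inequalities imply the claim. ∎

**Concentration of the plans.** Set $T_0=\mathrm{id}$. The optimal plans at $\mu_\varepsilon$ satisfy
$$\iint|y-T_kx|^2\,\pi_k(dy|x)\,\mu_\varepsilon(dx)\le C\varepsilon,\qquad0\le k\le K.\tag{11}$$
For $k\ge1$, this follows from (10), Lemma 1(a) and the Donsker–Varadhan inequality. For $k=0$, the mean of $e^{|x-y|^2/4\varepsilon}$ equals $2^{d/2}\langle\gamma_{2\varepsilon}*a_0,a_0\rangle$. Comparing Fourier multipliers bounds this by $2^{d/2}\|a_0\|_{\mathcal K}^2=2^{d/2}$.

## 5. A dense support forces rigidity

The lower bounds need a quantitative form of (4). If $U$ has too many critical points, the zeros of the $L_k$ must nearly coincide.

**Setting.** Let $n\to\infty$ along a sequence of real numbers. For each $n$, let $P_0,\dots,P_K$ be probability measures on $\mathbb R^d$ with all exponential moments. Set
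$$L_k(z)=\int e^{nz\cdot y}P_k(dy),\qquad v_k^n=\frac1n\log L_k\ \text{ on }\mathbb R^d,$$
$$Z_n=\Big\{x\in\mathbb R^d:\nabla v_0^n(x)=\sum_{k\ge1}w_k\nabla v_k^n(x)\Big\}.$$

**Proposition 2 (Rigidity).** *Assume (D), and suppose that each $v_k^n$ converges locally uniformly to a finite function $v_k$. Suppose that, for a fixed ball $B$, one of the following holds:*

*(a) for some $r_n=o(1/n)$, the $r_n$-neighborhood of $Z_n\cap B$ has volume bounded away from 0;*

*(b) $d=1$ and $\#(Z_n\cap B)/n\to\infty$.*

*Then for all $k,l$ and all $x,e\in\mathbb R^d$, the function $t\mapsto(v_k-v_l)(x+te)$ extends to an entire function $G$. If $v_k$ and $v_l$ grow at most linearly, $G$ is affine. For all real sequences $x_n\to x$ and $e_n\to e$,*
$$\limsup\frac1n\log|L_k(x_n+ie_n)|\le\operatorname{Re}G(i)+v_l(x).\tag{12}$$

*Proof.* See Appendix A.

**Proof of Theorem 1(ii).** The Wasserstein barycenter $\rho$ is unique and has a bounded density (Agueh and Carlier, 2011). Moreover $\mathrm{OT}^\otimes_\varepsilon\to\frac12W_2^2$ uniformly on $\mathcal P(\mathcal X)^2$ (Genevay et al., 2019). Hence $\mu_\varepsilon\to\rho$ weakly.

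Suppose that one of the two claims fails along a sequence $\varepsilon\to0$. Take $n=1/\varepsilon$ and the measures $P_k$ of (3). The functions $v_k^n$ are convex and uniformly Lipschitz, and they vanish at 0. So they converge along a subsequence. By (2), $Z_n$ contains $\operatorname{supp}\mu_\varepsilon\cap\operatorname{int}\mathcal X$.

If the number of atoms divided by $n$ tends to infinity, then (b) holds. If $W_1(\mu_\varepsilon,\rho)=o(\varepsilon)$, then some $o(\varepsilon)$-neighborhood of $\operatorname{supp}\mu_\varepsilon$ has $\rho$-measure tending to 1. The corresponding neighborhood of $\partial\mathcal X$ has vanishing volume, so (a) holds. In both cases Proposition 2 shows that $v_k-v_1$ is affine on every line, hence affine.

Let $x$ be a point where $v_k$ is differentiable, and let $x_n\to x$. For every $h\in\mathbb R^d$,
$$\frac1n\log\int e^{nh\cdot y}\pi_k(dy|x_n)\to v_k(x+h)-v_k(x).$$
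By Chernoff's bound, $\pi_k(\cdot|x_n)\to\delta_{\nabla v_k(x)}$. This applies to $\rho$-almost every $x$. Passing to the limit in $\alpha_k=\int\pi_k(\cdot|x)\mu_\varepsilon(dx)$ with Skorokhod's representation gives $\alpha_k=(\nabla v_k)_\#\rho$. The inputs are therefore translates of one measure, a contradiction. ∎

**Proof of Theorem 3(ii).** We apply Proposition 2 in a small window. It forces a local Fourier coefficient of $\alpha_1$ to be smaller than the perturbation allows.

*Step 1: choice of $\xi_0$.* Since the inputs are not all equal, we can relabel them so that $\psi_1-\psi_2$ is not constant. This function is periodic, so its Hessian has a positive direction somewhere. Hence there are $\xi_0\in2\pi\mathbb Z^d\setminus\{0\}$, a closed ball $B_0\subset\mathbb T^d$, and constants $c_0>0$ and $\delta\in(0,1)$ such that
$$e\cdot(\nabla T_1-\nabla T_2)(x)\,e\ge2c_0\qquad\text{if }x\in B_0\text{ and }\big|e-\xi_0/|\xi_0|\big|\le\delta.\tag{13}$$

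*Step 2: the local Fourier coefficients are large.* Set $\omega_j=\omega(|\xi_j|)$, $A=4(d+3)/\delta^2$ and $\sigma_j^2=A\omega_j/|\xi_j|^2$. Define
$$c_j[f](y_0)=\int_{\mathbb R^d}e^{i\xi_j\cdot y}\,\gamma_{\sigma_j^2}(y-y_0)f(y)\,dy .$$
In $c_j[\Gamma]$, the frequency $-\xi_j$ contributes a term of modulus $\frac12e^{-\omega_j}$. All other frequencies are at distance at least $|\xi_j|/2$ from it, and together contribute $O(e^{-A\omega_j/8})$. As $A\ge16$, we get $|c_j[\Gamma]|\ge\frac14e^{-\omega_j}$ everywhere for large $j$.

For each $x$, the set of $\eta$ with $|c_j[\alpha_1+\eta\Gamma](T_1x)|<e^{-2\omega_j}$ thus has length at most $8e^{-\omega_j}$. These bounds are summable. By Fubini's theorem, for almost every $\eta$,
$$B_j=\{x\in B_0:|c_j[\alpha_1+\eta\Gamma](T_1x)|\ge e^{-2\omega_j}\}\quad\text{satisfies}\quad|B_j|\to|B_0|.\tag{14}$$
Fix such a small $\eta$. From now on, $\alpha_k$ and $\rho$ denote the perturbed measures.

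Let $\lambda$ be the largest solution of $\varepsilon\lambda^2=\omega(\lambda)$. The claim is that $W_1(\mu_\varepsilon,\rho)\ge c/\lambda$. Suppose instead that $\lambda W_1(\mu_\varepsilon,\rho)\to0$ along a sequence $\varepsilon\to0$. Set
$$n=\varepsilon\lambda^2\to\infty,\qquad\ell=\varepsilon\lambda=\sqrt{\varepsilon n}\to0 .$$
Fix $\tau\ge2A$ with $c_0\tau>2(d+3)$, and choose $j$ with $\tau\lambda\le|\xi_j|<2\tau\lambda$. Since $\omega(t)/t$ is eventually decreasing,
$$\omega_j\le2\tau n,\qquad\sigma_j^2\le\varepsilon.\tag{15}$$

*Step 3: choice of the window.* Let $T_k^\varepsilon(x)=\int y\,\pi_k(dy|x)$, and define the periodic function
$$\beta(x)=\min_{x'\in\operatorname{supp}\mu_\varepsilon}\Big[\lambda|x-x'|+\frac1\ell\sum_{k=0}^K|T_k^\varepsilon x'-T_kx'|\Big].$$
Integrating against an optimal coupling and using (11),
$$\int\beta\,d\rho\le\lambda W_1(\mu_\varepsilon,\rho)+C/\sqrt n\to0 .$$
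By (14) and the Hardy–Littlewood inequality, we can choose $x_0\in B_j$, depending on $\varepsilon$, at which the maximal function of $\beta$ tends to 0. In particular,
$$\beta(x_0+\ell\,\cdot)\to0\quad\text{in }L^1_{\rm loc}(\mathbb R^d).\tag{16}$$
Along a subsequence, $\nabla T_k(x_0)\to H_k\succ0$.

Let $P_k$ be the law of $(y-T_kx_0)/\ell$ under $\pi_k(\cdot|x_0)$. Tilting $\pi_k(\cdot|x_0)$ by $e^{\lambda z\cdot y}$ gives $\pi_k(\cdot|x_0+\ell z)$. Therefore
$$\nabla v_k^n(z)=\big(T_k^\varepsilon(x_0+\ell z)-T_kx_0\big)/\ell .$$
By (16), every $z$ is a limit of points $z_n$ with $\nabla v_k^n(z_n)\to H_kz$. By monotonicity, the gradients $\nabla v_k^n$ are then locally bounded. Any limit of $v_k^n$ vanishes at 0 and has $H_kz$ as a subgradient at every $z$. So $v_k^n\to\frac12z\cdot H_kz$ locally uniformly.

On $\operatorname{supp}\mu_\varepsilon$, condition (2) gives $\varepsilon\nabla U=T_0^\varepsilon-\sum_{k\ge1}w_kT_k^\varepsilon=0$. Since $\sum_{k\ge1}w_kT_k=T_0$, the set $Z_n$ contains $(\operatorname{supp}\mu_\varepsilon-x_0)/\ell$. Thus $\operatorname{dist}(z,Z_n)\le\beta(x_0+\ell z)/n$, and hypothesis (a) follows from (16).

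Apply (12) with $k=1$ and $l=2$. Here $G$ is a quadratic polynomial. Uniformly for $(z,e)$ in compact sets, we obtain
$$\Big|\int e^{i\lambda e\cdot y}\pi_1(dy|x_0+\ell z)\Big|=\frac{|L_1(z+ie)|}{L_1(z)}\le\exp\Big(-\frac n2\,e\cdot(H_1-H_2)e+o(n)\Big).\tag{17}$$

*Step 4: the local Fourier coefficient is small.* Let $y_0=T_1x_0$ and $h(y)=e^{-|y-y_0|^2/2\sigma_j^2}$, and set
$$F(x)=\int e^{i\xi_j\cdot y}h(y)\,\pi_1(dy|x).$$
We have $\alpha_1=\int_{\mathbb R^d}\pi_1(\cdot|x)\mu_\varepsilon(dx)$ and $\sigma_j^{-1}\le|\xi_j|\le e^{\omega_j}$. Hence
$$|c_j[\alpha_1](y_0)|\le e^{d\omega_j}\int_{\mathbb R^d}|F|\,d\mu_\varepsilon.\tag{18}$$
Write $x=x_0+\ell z$, and let $R$ be a large constant.

Suppose first that $|z|\le R$. We have $h(y)=\mathbb Ee^{iX\cdot(y-y_0)}$ with $X\sim\mathcal N(0,\sigma_j^{-2}I)$, and
$$\mathbb P(|X|>\delta|\xi_j|)\le Ce^{-\delta^2A\omega_j/4}=Ce^{-(d+3)\omega_j}.$$
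On the complementary event, apply (17) with $e=(\xi_j+X)/\lambda$. By (13), the right side of (17) is at most $e^{-c_0\tau^2n+o(n)}$. By (15) and the choice of $\tau$, we conclude that $|F(x)|\le Ce^{-(d+3)\omega_j}$.

Suppose now that $|z|\ge R$. Let $\Theta=\frac12|\cdot|^2+\varepsilon\log\mathcal Ka_1$, a convex function. By (15), $h(y)\le e^{(|p|^2/2-p\cdot(y-y_0))/\varepsilon}$ for every $p\in\mathbb R^d$. Therefore
$$\varepsilon\log|F(x)|\le\Theta(x-p)-\Theta(x)+p\cdot y_0+\tfrac12|p|^2.\tag{19}$$
Take $p=\ell q$ with $q=z/|z|$. By convexity of $v_1^n$ along the ray,
$$\frac1n\log|F(x)|\le v_1^n(z-q)-v_1^n(z)+\tfrac12\le v_1^n((R-1)q)-v_1^n(Rq)+\tfrac12 .$$
Since $H_1\succ0$, we can fix $R$ so that this is eventually at most $-2\tau(d+3)$. Again $|F(x)|\le e^{-(d+3)\omega_j}$.

It remains to sum over distant periods. The function $\Theta-\frac12|\cdot|^2$ is periodic with Hessian at least $-I$, so its oscillation is at most $d/8$. Taking $p=(x-y_0)/2$ in (19) gives $|F(x)|\le e^{(d/8-|x-y_0|^2/4)/\varepsilon}$. Outside a ball of fixed radius around $y_0$, the integral of $|F|$ is thus $O(e^{-1/\varepsilon})$. This is negligible because $n=o(1/\varepsilon)$.

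Inserting these bounds in (18) gives $|c_j[\alpha_1](y_0)|\le Ce^{-3\omega_j}$. This contradicts $x_0\in B_j$. ∎

## Conclusion

For regular inputs, the Sinkhorn divergence removes the first-order entropy bias from every smooth statistic of the barycenter. It also makes the barycenter typically singular, and the gaps in its support limit convergence in Wasserstein distance. One linear filter restores a nearly second-order accurate density.

These results concern exact minimizers in the continuum, and do not cover coarse grids or early-stopped iterations. The upper bounds require Assumption 1. For weights that fail (D), sharpness is proved only along a sequence of values of $\varepsilon$.

## A. Proof of Proposition 2

**Tools.** We use three classical results. Here $B_R$ is the real ball of radius $R$ centered at 0, and $P$ is a nonzero real polynomial of degree at most $N$.

- **(T1)** The points of $B_R$ within distance $r$ of the real zero set of $P$ have volume at most $C_d\sum_{j=1}^d(Nr)^jR^{d-j}$ (Wongkew, 1993).
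- **(T2)** If $S\subset B_R$ is measurable, then $\sup_{B_R}|P|\le(4d|B_R|/|S|)^N\sup_S|P|$ (Brudnyi and Ganzburg, 1973). By the Bernstein–Walsh inequality, the supremum over the complex ball of radius $R$ is larger by a factor of at most $C_d^N$.
- **(T3)** Let $F$ be entire on $\mathbb C$, with $F(0)=1$ and $|F|\le e^{m}$ on $|\zeta|\le6R$. For every $\delta>0$, $|F|\ge e^{-C_{R,\delta}m}$ on $|\zeta|\le R$, outside finitely many discs whose radii sum to at most $\delta$ (Cartan's estimate; Levin, 1980, Chapter I, Theorem 11).

Consider the entire map
$$\Psi=\Big(\prod_{k=0}^KL_k\Big)\Big(\frac{\nabla L_0}{L_0}-\sum_{k\ge1}w_k\frac{\nabla L_k}{L_k}\Big).$$
It is real on $\mathbb R^d$ and vanishes on $Z_n$. Since $|L_k(z)|\le L_k(\operatorname{Re}z)$, Cauchy's estimates give $|L_k|,|\Psi|\le e^{C_Rn}$ on the complex ball $|z|\le R$, for large $n$.

**Step 1: $\Psi$ is superexponentially small.** We claim that for all $R$ and $M$, eventually
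$$\sup_{|z|\le R}|\Psi|\le e^{-Mn}.\tag{20}$$
We may assume that $B_R$ contains the 1-neighborhood of $B$, and treat one component of $\Psi$ at a time.

In case (b), divide $\Psi$ by $\prod_{i=1}^N(z-z_i)$, where the $z_i$ are distinct points of $Z_n\cap B$ and $N/n\to\infty$. The maximum principle on $|z|\le5R$ gives $|\Psi|\le2^{-N}e^{C_{5R}n}$ on $|z|\le R$.

In case (a), fix $A>0$ and $R'\ge2R$. Let $P$ be the Taylor polynomial of $\Psi$ at 0 of degree $N=\lceil An\rceil$. On $|z|\le R$,
$$|\Psi-P|\le\eta:=e^{C_{R'}n}(R/R')^N .$$
In particular, $|P|\le\eta$ on $Z_n\cap B$. A point within distance $r_n$ of this set either satisfies $|P|\le2\eta$ or is within $r_n$ of $\{P^2=4\eta^2\}$. By (T1), the points of the second kind have volume $o(1)$. So the volume of $B_R\cap\{|P|\le2\eta\}$ is eventually bounded below by a constant independent of $A$ and $R'$.

By (T2), $|\Psi|\le3C_1^N\eta$ on $|z|\le R$, where $C_1\ge1$ does not depend on $A$ or $R'$. Choose $R'=3C_1R$. Then $|\Psi|\le3e^{(C_{R'}-A)n}$. As $A$ is arbitrary, (20) follows.

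**Step 2: the zeros match.** Set $F_k(\zeta)=L_k(x_n+\zeta e_n)$ and $F=\prod_{k=0}^KF_k$. We have $|\log F_k(0)|\le Cn$. By Jensen's formula, each $F_k$ has $O(n)$ zeros in any fixed disc.

Fix $R>1$ and $\delta<1/2$. By (T3), $|F|\ge e^{-C_{R,\delta}n}$ on $|\zeta|\le R$, outside a finite union of open discs of total radius at most $\delta$. Let $O$ be a connected component of this union that meets $|\zeta|\le R-1$. Let $N_k$ be the number of zeros of $F_k$ in $O$, with multiplicity. The boundary $\partial O$ has length at most $2\pi\delta$. By the argument principle and (20),
$$\Big|\sum_{k\ge1}w_k(N_0-N_k)\Big|=\frac1{2\pi}\Big|\oint_{\partial O}\frac{e_n\cdot\Psi(x_n+\zeta e_n)}{F(\zeta)}\,d\zeta\Big|\le e^{-Mn}.$$
This holds for every $M$ and all large $n$, uniformly in $O$. Since $N_k=O(n)$, condition (D) forces $N_k=N_0$ for all $k$.

Each component has diameter at most $2\delta$, and $\delta$ and $R$ are arbitrary. The difference of the zero-counting measures of $F_k$ and $F_l$, divided by $n$, therefore tends to 0 against every compactly supported continuous function.

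**Step 3: passage to the limit.** The functions $u_k^n=\frac1n\log|F_k|$ are subharmonic, locally uniformly bounded above, and bounded at 0. Start from a subsequence that realizes the limsup in (12). By Hörmander (1990, Theorem 4.1.9), a further subsequence converges in $L^1_{\rm loc}$ to subharmonic functions $u_k$, and $\limsup u_k^n\le u_k$ everywhere.

The bound $|L_k(z)|\le L_k(\operatorname{Re}z)$ gives
$$u_k(\zeta)\le v_k(x+e\operatorname{Re}\zeta)$$
almost everywhere, and then everywhere by the sub-mean property. Equality holds for real $\zeta$, where $u_k^n(\zeta)\to v_k(x+\zeta e)$.

By Step 2, $\Delta u_k=\Delta u_l$. So $u_k=u_l+h$ everywhere, with $h$ harmonic. Since $h(\bar\zeta)=h(\zeta)$, we have $h=\operatorname{Re}G$ for an entire function $G$ that is real on $\mathbb R$. There $G(t)=(v_k-v_l)(x+te)$. Moreover,
$$\limsup u_k^n(i)\le u_k(i)=\operatorname{Re}G(i)+u_l(i)\le\operatorname{Re}G(i)+v_l(x),$$
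which is (12).

Finally, the mean of $|u_k|$ on $|\zeta|=r$ is at most $2\max_{|\zeta|=r}u_k^+-u_k(0)$. Under linear growth, the means of $|h|$ are thus $O(r)$, and $h$ is affine. ∎

## B. Proof of Theorem 3(i)

By (2), tensoring all inputs with Lebesgue measure does the same to $\mu_\varepsilon$. It therefore suffices to treat $d=1$.

**A space of regular families.** Let $\alpha_1,\dots,\alpha_K$ be even positive $C^s$ densities on $\mathbb T$. Let $R_k$ be the inverse of $x\mapsto\int_0^x\alpha_k$, and set
$$R=\sum_kw_kR_k,\qquad \rho=(R^{-1})',\qquad T_k=R_k\circ R^{-1}.$$
Each $T_k-\mathrm{id}$ is odd and periodic, so it has a periodic primitive $\psi_k$ with $\psi_k(0)=0$. Assumption 1 then holds. Let $\mathcal O$ be an open $C^s$-neighborhood of the uniform family among even families, so small that $\frac34\le T_k'\le\frac54$ and $\rho\ge\frac12$ throughout.

Let $\xi=\xi_\varepsilon$ be the smallest element of $2\pi\mathbb N$ such that
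$$q:=e^{-\varepsilon\xi^2/2}\le\varepsilon^{16(s+3)}.$$
Then $q\sim\varepsilon^{16(s+3)}$ and $\xi\asymp\sqrt{\log(1/\varepsilon)/\varepsilon}$.

**Lemma 3.** *Let $(\alpha_k)\in\mathcal O$ be real-analytic. There are even densities $\alpha_k^\varepsilon$, converging to $\alpha_k$ in $C^s$ as $\varepsilon\to0$, whose debiased barycenter $\mu$ at parameter $\varepsilon$ satisfies $\langle\cos2\xi x,\mu\rangle\le-1/13$ for small $\varepsilon$.*

*Proof.* We use the notation of Section 4 and construct the inputs with Proposition 1.

*Scalings.* The function $\tilde a_1$ is analytic in a fixed strip. Set $a_k=\tilde a_k$ for $k\ge2$, and
$$a_1(y)=\tilde a_1(y)+q^{1/2}\operatorname{Re}\big[e^{i\xi y}\,\tilde a_1(y-i\varepsilon\xi)\big].$$
These functions are even. A contour shift gives the exact identity
$$\mathcal Ka_1=(1+q^{3/2}\cos\xi x)\,\mathcal K\tilde a_1 .$$
Since $-\varphi_1''\le\frac13$, Taylor's formula gives $|\tilde a_1(y-i\varepsilon\xi)|\le Cq^{-1/3}\tilde a_1(y)$. Each derivative costs at most a factor $C/\varepsilon$, so
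$$\|a_1/\tilde a_1-1\|_{C^s}\le C\varepsilon^{-s}q^{1/6}\to0 .$$
In particular $a_1>0$.

Let $m=\prod_kI_k[\sqrt{\alpha_k}]^{w_k}$, which tends to $\sqrt\rho$ in $C^\infty$, and let $\kappa=w_1(1-w_1)q^3/4$. Then
$$M=m\,(1+q^{3/2}\cos\xi x)^{w_1}=m\big(1-\kappa+w_1q^{3/2}\cos\xi x-\kappa\cos2\xi x\big)+o(\kappa).$$
The second harmonic has size $q^3$, whereas $\mathcal K$ damps that frequency by $q^4$. This mismatch forces $u$ to oscillate.

*The quadratic problem.* Let $\bar m$ be the Fourier series of $m$ truncated at frequency $\varepsilon^{-1/4}$. The error is smaller than every power of $\varepsilon$. Define the trigonometric polynomials
$$b_0=\mathcal K^{-1}\bar m,\qquad b_1=\mathcal K^{-1}\big[\bar m\,(1-\kappa+w_1q^{3/2}\cos\xi x)\big].$$
The multiplier of $\mathcal K^{-1}$ is $1+o(1)$ on the frequency band around 0, and $(1+o(1))/q$ on the bands around $\pm\xi$. Hence $b_0\to\sqrt\rho$ in $C^\infty$, and $b_1=b_0+O(q^{1/2})$ uniformly. Up to a constant, the objective in Proposition 1 is
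$$\tfrac12\|u-b_1\|_{\mathcal K}^2+\kappa\,\langle m\cos2\xi x+o(1),u\rangle,$$
where $o(1)$ is uniform. At the nonnegative competitor $b_1-\frac14\cos2\xi x$, it equals
$$O(q^4)-\kappa\Big(\tfrac18\int\sqrt\rho+o(1)\Big)\le-\kappa/12 .$$
The norm $\|u-b_1\|_{\mathcal K}$ dominates the difference of the masses, so the minimizer $u$ has bounded mass. It follows that
$$\|u-b_1\|_{\mathcal K}\le Cq^{3/2},\qquad\|u\|_{\mathcal K}\to1,\qquad\langle m\cos2\xi x,u\rangle\le-\tfrac1{12}+o(1).$$
Therefore $\mu=Mu/\|u\|_{\mathcal K}^2$ satisfies the stated inequality. By uniqueness, $u$ is even.

*The inputs.* Set $h_k=m/I_k[\sqrt{\alpha_k}]$, which tends to 1 in $C^\infty$. Proposition 1 gives
$$\alpha_k^\varepsilon=\|u\|_{\mathcal K}^{-2}\,\frac{a_k}{\tilde a_k}\sqrt{\alpha_k}\;I_k^*\big[h_k(1+O(q^{3/2}))\,u\big].$$
By the proof of Lemma 1, $I_k^*[h_kb_0]\to\sqrt{\alpha_k}$ in $C^s$. The bound $\|I_k^*[\nu]\|_{C^s}\le C\varepsilon^{-s-1}\|\nu\|_{TV}$ disposes of the term $O(q^{3/2})u$ and of $b_1-b_0$.

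It remains to treat $\nu=h_k(u-b_1)$. The Fourier coefficients of $u-b_1$ are bounded. At frequencies $|\eta|\le\xi$ they are $O(q)$, by the bound on $\|u-b_1\|_{\mathcal K}$. Since $h_k$ is bounded in $C^\infty$, the coefficients of $\nu$ are bounded, and they are $O(q)$ for $|\eta|\le\xi/2$.

For small real $t$, we have $\operatorname{Re}D_k(x+it,y)\ge D_k(x,y)-t^2$. Let $j\le s$. By a contour shift, the Fourier transform of $x\mapsto\partial_y^je^{-D_k(x,y)/\varepsilon}$ at $\eta$ is bounded by
$$C\varepsilon^{-s}e^{t^2/\varepsilon-t|\eta|},\qquad0\le t\le\varepsilon\xi/4 .$$
For $|\eta|\le\xi/2$, take $t=0$. For $|\eta|>\xi/2$, take $t=\varepsilon\xi/4$, so that the bound is at most $C\varepsilon^{-s}q^{1/16}e^{-t|\eta|/4}$. Summing over $\eta\in2\pi\mathbb Z$ yields
$$\|I_k^*[\nu]\|_{C^s}\le C\varepsilon^{-s-2}q^{1/16}\to0.\qquad∎$$

**End of the proof.** Let $\mathcal O_N$ be the set of families in $\mathcal O$ such that $\langle\cos2\xi_\varepsilon x,\mu_\varepsilon\rangle<-1/14$ for some $\varepsilon<1/N$. It is open because $\mu_\varepsilon$ depends continuously on the inputs. It is dense by Lemma 3, since analytic families are dense in $\mathcal O$. By Baire's theorem, $\bigcap_N\mathcal O_N$ is dense in $\mathcal O$.

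For a family in this intersection, $\langle\cos2\xi_\varepsilon x,\rho\rangle\to0$ by the Riemann–Lebesgue lemma. The test function is $2\xi_\varepsilon$-Lipschitz, so along a sequence $\varepsilon\to0$,
$$W_1(\mu_\varepsilon,\rho)\ge\frac{1/14-o(1)}{2\xi_\varepsilon}\ge c\sqrt{\frac{\varepsilon}{\log(1/\varepsilon)}}.\qquad∎$$
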